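\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,natbib,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hl}{\widehat\lambda}
\newcommand{\hR}{\widehat R_n}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lsafe}{\lambda_{\mathrm{safe}}}
\DeclareMathOperator{\med}{median}

\title{Performative Risk Control: A Short Proof by Comparing Two Crossings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deploying a decision threshold can change the distribution on which its risk
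is measured. Li, Chen, Mao, Lei and Deng gave an iterative calibration
procedure for this setting. Their main theorem says that, with probability
$1-\delta$, every iterate is safe and the last one nearly exhausts the risk
budget. We give a short, self-contained proof with the same constants. All
three guarantees are read from one two-sided inequality, without induction.
The only lemma says that the difference of two strictly decreasing curves has
the same sign at the two points where they cross a given level. It shows that
tail bounds at a fixed threshold hold unchanged at the threshold selected
from the data. The proof also applies to quantile-based risk measures.
\end{abstract}

\section{Introduction}

Risk control tunes a scalar threshold on a trained model so that the expected
loss stays below a prescribed level \citep{bates}. When people react to the
threshold, as loan applicants react to an approval rule, data collected under
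one threshold need not describe the next. \citet{li} address this with
\emph{Performative Risk Control} (PRC), which starts from a harmless
threshold and relaxes it in cautious steps.

\textbf{Formalizing the goal.} Let $R(\lambda)$ be the expected loss of the
threshold $\lambda$ under the distribution that $\lambda$ induces. Theorem~3.3
of \citet{li} states that, with probability $1-\delta$, the risk is at most
$\alpha$ at each deployment and each transition of PRC, and is at least
$\alpha-\Delta\alpha$ at the output. We seek the simplest complete proof of
this statement.

\textbf{Our contribution.} The original proof passes through a sensitivity
lemma, a proposition on calibration by upper confidence bounds, and an
intermediate theorem proved by induction. A second induction then treats the
transitions, and a two-case calculation treats tightness. We replace these by
two observations, proved in App.~\ref{app:main}.
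\begin{enumerate}
\item The sampling error exceeds a given number at the selected threshold
exactly when it does so at a certain threshold that does not depend on the
current sample. So selection costs no confidence.
\item If the sampling error at the selected threshold is small, the quantity
$V$ that PRC compares with $\alpha$ is an upper bound on the risk. In the last
round it exceeds the risk by at most $\Delta\alpha$.
\end{enumerate}
The original proof takes coverage at the selected threshold as a hypothesis.
Under that hypothesis, the second observation and a union bound are the whole
proof. The first observation derives the hypothesis from ordinary tail bounds
such as Hoeffding's.

\subsection{Related Work}

\textbf{Performative prediction.} Distribution maps and Wasserstein
sensitivity come from \citet{perdomo}. \citet{jagadeesan} bound the risk of
an undeployed model by its risk on current data, plus or minus a Lipschitz
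term. PRC and the theorem proved here are due to \citet{li}, whose arXiv
numbering we follow. Our inequality~\eqref{eq:sandwich} collects estimates
that occur in their separate cases. Working on one event where all confidence
intervals hold is standard in the analysis of bandit algorithms.

\textbf{Distribution-free risk control.} The closest precedent for
Lemma~\ref{lem:cross} is Theorem~1 of \citet{bates}, which obtains safety by
testing a confidence bound where the population risk crosses $\alpha$. The
same device is classical for monotone estimating equations \citep{huber}. Our
lemma is a symmetric form of it. It transfers the confidence bound itself, in
either direction, and needs no separate case when a curve does not reach
$\alpha$.

\textbf{Calibration under feedback.} \citet{prinster} and \citet{guo} control
the risk of adaptively updated policies by reweighting. \citet{mahrous} study
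conformal coverage at a performative equilibrium. These works analyze other
procedures, and we know of no earlier proof of the PRC theorem besides the
original.

\section{Setup}

\subsection{Setting and Notation}

The setting is that of \citet{li}. Thresholds lie in
$\Lambda=[\lmin,\lsafe]$, and deploying $a\in\Lambda$ produces data
$z\sim\cD(a)$. For an i.i.d.\ sample $z_1,\dots,z_n$ from $\cD(a)$, write
\[
R(a,\lambda)=\bE_{z\sim\cD(a)}\,\ell(z,\lambda),\qquad
R(\lambda)=R(\lambda,\lambda),\qquad
\hR(a,\lambda)=\frac1n\sum_{i=1}^n\ell(z_i,\lambda).
\]
All risks are finite. The user chooses a level $\alpha\ge0$, a slack
$\Delta\alpha>0$ and a failure probability $\delta\in(0,1)$.

\textbf{Monotonicity.} Each function $\ell(z,\cdot)$ is non-increasing.

\textbf{Endpoints of $\Lambda$.} We have $\ell(z,\lsafe)=0$ for all $z$. At
the other end, \citet[footnote~1]{li} take the loss to be unacceptably large.
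We need only
\begin{equation}\label{eq:end}
R(\lmin)\ge\alpha-\Delta\alpha,
\end{equation}
and only for tightness when the output is $\lmin$ itself.

\subsection{Desiderata}

A run $\hl_0,\dots,\hl_T$ should have three properties.
\begin{enumerate}
\item[(i)] \textbf{Safe transitions:} $R(\hl_{t-1},\hl_t)\le\alpha$ for
$1\le t\le T$.
\item[(ii)] \textbf{Safe deployments:} $R(\hl_t)\le\alpha$ for $0\le t\le T$.
\item[(iii)] \textbf{Tight output:} $R(\hl_T)\ge\alpha-\Delta\alpha$.
\end{enumerate}

\section{Performative Risk Control}

We recall the procedure and its hypotheses, and then state the theorem.

\subsection{The Procedure}

PRC takes a guard parameter $\tau>0$ and a confidence width $c(n,\cdot)$. It
first finds the least positive integer $\widetilde T$ for which some
$\Delta\lambda>0$ satisfies
\begin{equation}\label{eq:solve}
\Delta\alpha=2c(n,\delta/\widetilde T)+2\tau\Delta\lambda,
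\qquad \widetilde T\,\Delta\lambda\ge\lsafe-\lmin .
\end{equation}
If there is none, it returns $\lsafe$. Otherwise we abbreviate
$\delta'=\delta/\widetilde T$ and $c=c(n,\delta')$. For $a\in\Lambda$, define
the \emph{crossing} of a function $G:\Lambda\to\mathbb R$ by
\[
s_a(G)=\min\bigl\{a,\ \inf\{\lambda\in\Lambda:G(\lambda)\le\alpha\}\bigr\},
\qquad \inf\emptyset=+\infty .
\]

\begin{tcolorbox}[title={PRC (Algorithm 1 of Li et al.)}]
Start from $\hl_0=\lsafe$. In round $t\ge1$, draw $n$ fresh i.i.d.\ points
from $\cD(\hl_{t-1})$ and set
\[
V_t(\lambda)=\hR(\hl_{t-1},\lambda)+c+\tau(\hl_{t-1}-\lambda),
\qquad \hl_t=s_{\hl_{t-1}}(V_t).
\]
At the first round $T$ with $\hl_{T-1}-\hl_T\le\Delta\lambda$, stop and
output $\hl_T$.
\end{tcolorbox}

Always $T\le\widetilde T$, because $\widetilde T$ steps longer than
$\Delta\lambda$ would leave $\Lambda$.

\subsection{Technical Details}

\begin{assumption}[Sensitivity]\label{ass:sens}
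For all $a,b,\lambda\in\Lambda$, the laws of $\ell(z,\lambda)$ under $\cD(a)$
and $\cD(b)$ are within $\gamma|a-b|$ of each other in the Wasserstein
distance $W_1$.
\end{assumption}

Denote the sampling error of round $t$ by
$e_t(\lambda)=\hR(\hl_{t-1},\lambda)-R(\hl_{t-1},\lambda)$.

\begin{definition}[Valid width]\label{def:width}
The width $c$ is \emph{valid} if at least one of the following holds.
\begin{enumerate}
\item[(W1)] For every $t$,
$\ \bP\bigl(t\le T,\ |e_t(\hl_t)|>c\bigr)\le\delta'$.
\item[(W2)] For all fixed $\lambda\le a$ in $\Lambda$, each of the events
$\hR(a,\lambda)>R(a,\lambda)+c$ and $\hR(a,\lambda)<R(a,\lambda)-c$ has
probability at most $\delta'/2$.
\end{enumerate}
\end{definition}

Equation~(1) of \citet{li} requires coverage $1-\delta'$ at the thresholds
$\lambda'\ge\hl_t$, and their proof invokes it at $\lambda'=\hl_t$. That
instance gives (W1), so we assume no more than they use. Condition (W2) is
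what concentration inequalities provide. For losses in $[0,1]$, it holds with
$c=\sqrt{\ln(2/\delta')/(2n)}$ \citep{hoeffding}. Widths that depend on
$\alpha$ are treated in App.~\ref{app:bounds}.

\subsection{Theoretical Guarantees}

\begin{theorem}[Li et al., Theorem 3.3]\label{thm:main}
Let Assumption~\ref{ass:sens} hold with $\gamma\le\tau$, and let every
$\ell(z,\cdot)$ be continuous. Suppose that \eqref{eq:solve} has a solution
and that the width is valid. Then, with probability at least $1-\delta$, PRC
satisfies (i), (ii) and (iii) simultaneously.
\end{theorem}

The proof is in App.~\ref{app:main}.

\begin{remark}\label{rem:two}
One could read Equation~(1) of \citet{li} more weakly, as the single bound
$\bP(|\hR(a,\lambda)-R(a,\lambda)|>c)\le\delta'$ at fixed thresholds only.
Our proof then gives (i) and (ii) together with probability $1-\delta$, and
(iii) with probability $1-\delta$, hence all three with probability
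$1-2\delta$. Sec.~\ref{sec:examples} shows that this factor of two is
attained, so the theorem is false under that reading.
\end{remark}

\section{Extension}

The same argument covers the quantile-based risks in Theorem~4.2 of
\citet{li}. Let $\psi\ge0$ have integral one on $[0,1]$, and let
$Q_{a,\lambda}$ be the quantile function of $\ell(z,\lambda)$ under $\cD(a)$.
Set $R_\psi(a,\lambda)=\int_0^1\psi(p)Q_{a,\lambda}(p)\,dp$, assumed finite.
Define $\widehat R_{\psi,n}$ likewise from the empirical law.

\begin{theorem}[Quantile risks]\label{thm:quantile}
Let $u,v\in[1,\infty]$ satisfy $1/u+1/v=1$. Theorem~\ref{thm:main} remains
true with $R_\psi,\widehat R_{\psi,n}$ in place of $R,\hR$ throughout, with
$W_u$ in place of $W_1$, and with $\gamma\|\psi\|_v\le\tau$ in place of
$\gamma\le\tau$.
\end{theorem}

\section{Examples}\label{sec:examples}

Two examples explain the form in which we state the hypotheses. The proof of
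Theorem~\ref{thm:main} does not use them.

\textbf{The lower endpoint.} If $\ell\equiv0$ and $\Delta\alpha<\alpha$, no
threshold satisfies (iii). So \eqref{eq:end} cannot be dropped.

\textbf{Two-sided coverage at fixed thresholds.} Take $\Lambda=[0,1]$, $n=1$,
$\alpha=0.5$, $\delta=c=0.05$, $\tau=0.01$ and $\Delta\alpha=0.12$. Then
$\widetilde T=\Delta\lambda=1$ solves \eqref{eq:solve}. Put $w=1-\lambda$.
Whatever threshold is deployed, let the loss curve be
\[
\ell_0=w,\qquad \ell_-=\med\{2w-1,\,0.44,\,w\},\qquad
\ell_+=\med\{w,\,0.46,\,2w\}
\]
with probabilities $0.9$, $0.05$ and $0.05$. Each curve is continuous and
non-decreasing in $w$, from $0$ to $1$. Also $\gamma=0$ and
$|R(\lambda)-w|\le0.014$.

We have $\ell_-=w$ for $w\le0.44$ and $\ell_+=w$ for $w\ge0.46$. In between,
all three curves lie in $[0.44,0.46]$. At any fixed threshold, therefore,
$\ell_0$ and at least one of $\ell_\pm$ are within $c$ of $R$. So the bound
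in Remark~\ref{rem:two} holds.

If $\ell_-$ is drawn, then $V_1<\alpha$ at $w=0.72$. The output has
$w\ge0.72$ and risk above $0.7$, so (ii) fails. If $\ell_+$ is drawn, then
$V_1>\alpha$ at $w=0.23$. The output has $w\le0.23$ and risk below $0.25$, so
(iii) fails. These two outcomes have total probability $2\delta$.

\section{Conclusion}

Safety and tightness of PRC are the two sides of one inequality for
$V_t(\hl_t)$. That inequality needs a confidence interval at a data-dependent
threshold, and monotonicity supplies one at no cost. The crossing lemma
applies to any rule that stops where a continuous, strictly decreasing
estimate meets a target.

\appendix
\section{Proofs}

\subsection{Main proof}\label{app:main}

Let $G$ be continuous and $s=s_a(G)$. The set $\{G\le\alpha\}$ is closed, and
$G>\alpha$ to the left of $s$. Hence
\begin{equation}\label{eq:cross}
s<a\ \Longrightarrow\ G(s)\le\alpha,
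\qquad\qquad
s>\lmin\ \Longrightarrow\ G(s)\ge\alpha .
\end{equation}

\begin{lemma}[Two crossings]\label{lem:cross}
If $G$ and $H$ are continuous and strictly decreasing on $\Lambda$, then
$G-H$ has the same sign at $g=s_a(G)$ as at $h=s_a(H)$.
\end{lemma}

\begin{proof}
This is clear if $g=h$, so by symmetry let $g<h$. Then $g<a$ and $h>\lmin$,
and \eqref{eq:cross} gives $G(h)<G(g)\le\alpha\le H(h)<H(g)$. Thus $G<H$ at
both points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: (W2) implies (W1).} Condition on a history that reaches round
$t$, which fixes $a=\hl_{t-1}$. For $x=\pm c$, let
\[
H_x(\lambda)=R(a,\lambda)+x+c+\tau(a-\lambda),
\qquad\text{so that}\qquad V_t-H_x=e_t-x .
\]
Both $V_t$ and $H_x$ are strictly decreasing and continuous, the latter by
dominated convergence. By the lemma, $e_t-x$ has the same sign at $\hl_t$ as
at the non-random point $s_a(H_x)$. So (W2) bounds the probability of each of
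$e_t(\hl_t)>c$ and $e_t(\hl_t)<-c$ by $\delta'/2$.

\textbf{Step 2: (W1) implies the theorem.} By a union bound over
$t\le\widetilde T$, with probability at least $1-\delta$ we have
$|e_t(\hl_t)|\le c$ in every round. Fix such a run and a round $t$. Write
$a=\hl_{t-1}$, $b=\hl_t$ and $d=\tau(a-b)\ge0$. The means of two laws differ
by at most their $W_1$ distance, so $|R(b)-R(a,b)|\le d$. Since
$V_t(b)=R(a,b)+e_t(b)+c+d$, we get
\begin{equation}\label{eq:sandwich}
\max\{R(a,b),\,R(b)\}\ \le\ V_t(b)\ \le\ R(b)+2c+2d .
\end{equation}

If $b<a$, then $V_t(b)\le\alpha$ by \eqref{eq:cross}, so $R(a,b)$ and $R(b)$
are at most $\alpha$. Every deployed threshold is reached by such a step or
is $\lsafe$, which has risk $0$. This proves (ii). It also proves (i),
because $R(a,b)=R(b)$ when $b=a$.

In the last round, $2c+2d\le\Delta\alpha$ by \eqref{eq:solve}. If $b>\lmin$,
then $V_T(b)\ge\alpha$ by \eqref{eq:cross}, and \eqref{eq:sandwich} gives
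(iii). If $b=\lmin$, then (iii) is \eqref{eq:end}.
\end{proof}

\subsection{Choice of bounds}\label{app:bounds}

This subsection treats widths other than those in
Definition~\ref{def:width}. It is not needed for Theorem~\ref{thm:main}.

\textbf{Two-sided bounds.} Under the hypothesis of Remark~\ref{rem:two},
Step~1 bounds each tail of $e_t(\hl_t)$ by $\delta'$. The left half of
\eqref{eq:sandwich} uses only $e_t(b)\ge-c$, and the right half uses only
$e_t(b)\le c$. A union bound for each tail proves the remark.

\textbf{Risk level-dependent bounds.} \citet{li} also construct narrower
widths, designed for empirical risks up to $\alpha-c$. Tail bounds in that
range suffice.

\begin{proposition}\label{prop:level}
In Theorem~\ref{thm:main}, validity of the width may be replaced by the
following condition. For all fixed $\lambda\le a$ and $r\le\alpha-c$,
\begin{align*}
\bP\bigl(\hR(a,\lambda)\le r\bigr)&\le\delta'/2
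\quad\text{if } R(a,\lambda)\ge r+c,\\
\bP\bigl(\hR(a,\lambda)\ge r\bigr)&\le\delta'/2
\quad\text{if } R(a,\lambda)\le r-c .
\end{align*}
\end{proposition}

\begin{proof}
Step~2 needs $e_t(b)\ge-c$ only when $b<a$. It needs $e_t(b)\le c$ only when
$R(a,b)<\alpha-2c$, since otherwise $R(b)\ge\alpha-2c-d$ gives (iii)
directly. We bound these two failures conditionally on the past. Put
$h_x=s_a(H_x)$. By \eqref{eq:cross}, either $h_x=a\ge b$ or
$R(a,h_x)\le\alpha-c-x$.

Suppose $b<a$ and $e_t(b)<-c$. Then $e_t(h_{-c})<-c$ by the lemma. In both
cases $\hR(a,h_{-c})\le\alpha-c$; in the first, this is because
$\hR(a,a)\le\hR(a,b)\le\alpha-c$. Hence $\hR(a,h_{-c})\le r$ for the
non-random level $r=\min\{\alpha,R(a,h_{-c})\}-c$. This has probability at
most $\delta'/2$.

Suppose $R(a,b)<\alpha-2c$ and $e_t(b)>c$. In both cases the non-random level
$r=R(a,h_c)+c$ is at most $\alpha-c$, and the lemma gives $\hR(a,h_c)>r$.
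This too has probability at most $\delta'/2$.
\end{proof}

For example, let the losses and $\alpha$ lie in $[0,1]$, and put
$L=\ln(4/\delta')$. The Bernstein construction of \citet{li} takes
\[
c\ \ge\ \sqrt{\frac{2r(1-r)L}{n}}+\frac{7L}{3(n-1)}
\qquad\text{for } 0\le r\le\alpha-c .
\]
Levels $r<0$ are trivial. For the others, put $\mu=R(a,\lambda)$. Theorem~1
of \citet{hoeffding} bounds the relevant tail by
$\exp(-n\,\mathrm{kl}(r,\mu))$, where $\mathrm{kl}$ is the binary relative
entropy. Since $|\mu-r|\ge c$, and $y(1-y)\le r(1-r)+c$ whenever
$|y-r|\le c$,
\[
\mathrm{kl}(r,\mu)=\int_r^\mu\frac{y-r}{y(1-y)}\,dy
\ \ge\ \frac{c^2}{2\bigl(r(1-r)+c\bigr)}\ \ge\ \frac Ln .
\]
So Proposition~\ref{prop:level} applies. It also applies to
Hoeffding--Bentkus widths when each of the two one-sided $p$-values is held
to $\delta'/2$. Widths from the central limit theorem are only asymptotically
justified, and we make no finite-sample claim for them.

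\subsection{Quantile extension proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantile}]
Besides the endpoint conditions, App.~\ref{app:main} uses two properties of
the risk.

First, the population and empirical risks are non-increasing and continuous
in $\lambda$. Under any law of $z$, the quantiles of $\ell(z,\lambda)$ are
non-increasing in $\lambda$. If $\lambda_k\to\lambda$, the losses converge
pointwise, so their quantile functions converge almost everywhere. These lie
between $0$ and the quantile function at $\lmin$, so dominated convergence
gives continuity.

Second, $|R(b)-R(a,b)|\le\tau|a-b|$. On the real line, $W_u$ is the $L^u$
distance between quantile functions. H\"older's inequality therefore gives
\[
|R_\psi(b,b)-R_\psi(a,b)|\le\|\psi\|_v\,\|Q_{b,b}-Q_{a,b}\|_u
\le\gamma\|\psi\|_v\,|a-b|\le\tau|a-b| . \qedhere
\]
\end{proof}

\end{document}
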